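\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}_\gamma}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}

\begin{document}
\title{The Inference Complexity of Risk Minimization\\ in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many inference operations are needed to compete with the best large-margin linear decoder. Suppose that the risk must be at most $\alpha$ times the optimal error at margin $\gamma$, plus a small constant. Up to polynomial factors, $\exp(\Theta(1/(\alpha\gamma)))$ operations are necessary and sufficient. If the learner must return a weight vector, the answer is $\exp(\Theta(1/(\alpha\gamma)^2))$. Both upper bounds come from one perceptron-like rule with random example weights. It uses only plain inference, and its guarantees do not depend on the data distribution, the dimension or the number of outputs. The lower bounds are unconditional for learners that access the model through inference and feature evaluation. We also show that, if RSA is hard to invert, no polynomial-time learner attains $\alpha=\gamma^{-(1-\nu)}$ for any fixed $\nu>0$, even when it is given the code of an exact polynomial-time decoder. Thus the worst-case ratio $O(1/\gamma)$ of the structured hinge loss is essentially optimal.
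\end{abstract}

\section{Introduction}

In binary classification, a learner can inspect both possible outputs of every example. In structured prediction the outputs are sequences, trees or alignments, and there are too many to inspect. The learner reaches them through inference: it submits a weight vector and receives the highest-scoring output. The price of a training method is therefore counted in inference operations, while its quality is measured by its risk, the expected cost of its predictions.

The structured perceptron (Collins, 2002) and the structural SVM (Tsochantaridis et al., 2005) need only polynomially many operations, but their guarantee is weak. If some unit weight vector decodes all but an $\eta$ fraction of the examples with margin $\gamma$, they guarantee a risk of order $\eta/\gamma$. The theory of calibrated convex surrogates (Ramaswamy and Agarwal, 2016) does not remove this gap, since it concerns minimization over all functions and not over the given features.

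Several non-convex methods were designed to do better. These include the structured ramp loss (Do et al., 2008), direct loss minimization (McAllester et al., 2010) and the structured probit loss (Keshet et al., 2011). Karmon and Keshet (2015) proposed the orbit loss, which needs one plain inference per iteration. The consistency statements in this line of work concern global minimizers. They leave open how many operations it takes to reach a low risk, and whether any efficient method has a substantially better guarantee than the hinge loss.

More is known for two outputs. Write $\alpha$ for the ratio between the risk and the optimal margin error. Shalev-Shwartz et al.\ (2011) attain $\alpha=1$ in time $\exp(\tilde O(1/\gamma))$. Birnbaum and Shalev-Shwartz (2012) interpolate between this result and the hinge loss, and reach $\alpha=O(1/(\gamma\sqrt{\ln(1/\gamma)}))$ in polynomial time; see also Long and Servedio (2011). Diakonikolas et al.\ (2019) return a halfspace in time $\exp(\tilde O(1/(\alpha\gamma)^2))$, and show under the exponential time hypothesis that this is nearly optimal for constant $\alpha$. Daniely et al.\ (2014) show that efficient convex surrogate minimization, even with kernels, improves on $1/\gamma$ by at most polylogarithmic factors. For unrestricted learners, the hardness results we know of give only subpolynomial ratios (Daniely, 2016). Recent polynomial-time multiclass learners assume Gaussian or log-concave inputs, and their time and error grow with the number of outputs (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026).

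This work determines the trade-off for general output spaces. Put $t=1/(\alpha\gamma)$. For fixed additive error and up to polynomial factors, we prove that ratio $\alpha$ costs
\[
e^{\Theta(t)}\ \text{operations in general},\qquad
e^{\Theta(t^2)}\ \text{if a weight vector must be returned}.
\]
The upper bounds hold for running time as well. Even for two outputs, they improve the polynomial-time ratio above to $O(1/(\gamma\ln(1/\gamma)))$. The lower bound $e^{\Omega(t^2)}$ applies to all four non-convex methods, however they are initialized, tuned or restarted. Finally, under the RSA assumption, we prove nearly tight hardness for arbitrary polynomial-time learners that see the whole model.

Section~\ref{sec:setting} gives the definitions, and Section~\ref{sec:rule} presents the update rule. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:discussion} discusses what remains open.

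\section{Formal Settings}\label{sec:setting}

Examples $(x,y)$ are drawn from an unknown distribution $\rho$ on $\Xc\times\Yc$, where $\Yc$ is finite. Given a feature map $\phi:\Xc\times\Yc\to\R^d$, the linear decoder with weights $w$ is
\[
\hat y_w(x)\in\arg\max_{y\in\Yc}\ w\cdot\phi(x,y).
\]
Ties are resolved by a deterministic rule that is part of the problem. The cost $\ell(y,y')\in[0,1]$ is arbitrary, except that $\ell(y,y)=0$. The risk of a possibly randomized predictor is its expected cost. We write $L(w)$ for the risk of $\hat y_w$.

Following Karmon and Keshet (2015), let $\delta\phi(y,y')$ be $\phi(x,y)-\phi(x,y')$ scaled to unit length, or zero if this difference is zero. Fix $\gamma\in(0,1]$. An example is \emph{clean} for a vector $u$ if $u\cdot\delta\phi(y,y')\ge\gamma$ for all $y'\ne y$. The optimal margin error is
\[
\opt=\inf_{\|u\|\le1}\ \Pr_\rho[(x,y)\text{ is not clean for }u].
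\]
When feature differences have norm at most one, the usual unnormalized margin condition implies ours. We also use the slack-rescaled hinge loss
\[
h_u(x,y)=\max_{y'\in\Yc}\ \ell(y,y')\bigl(1-u\cdot\delta\phi(y,y')/\gamma\bigr).
\]
It is nonnegative, and it vanishes on clean examples.

Throughout, $0<\epsilon\le1/8$. An \emph{$(\alpha,\epsilon)$-learner} has expected risk at most $\alpha\cdot\opt+\epsilon$ on every problem. A learner is \emph{proper} if it predicts with $\hat y_w$, where $w$ may be random but is chosen before the test input is seen.

An \emph{inference operation} takes $x$, $w$ and optionally an output $y_0$. It returns a highest-scoring output other than $y_0$, together with the features of that output and of $y_0$. This covers plain inference, feature evaluation, and cost-augmented inference of either sign for the 0-1 cost. Our algorithms need only plain inference and feature evaluation.

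A learner has \emph{complexity} $q\ge1$ if it accesses $\phi$ only through these operations, and uses at most $q$ examples and $q$ operations for training and one prediction together. For running times we count real arithmetic, Gaussian draws, vector operations in $\R^d$, cost evaluations and inference operations at unit cost.

\section{Reweighted Orbit Updates}\label{sec:rule}

The simplified orbit rule of Karmon and Keshet (2015) moves $w$ in the direction $\ell(y,\hat y_w)\,\delta\phi(y,\hat y_w)$. We keep this direction and give each example a weight that evolves at random.

The rule has parameters $T\ge1$ and $\sigma>0$. Set
\[
R=\Bigl\lceil\frac{4T^2}{\epsilon\gamma}\Bigr\rceil,\qquad
m=\Bigl\lceil\frac{16T^2e^{2T+\sigma^2}}{(\epsilon\gamma)^2}\Bigr\rceil,\qquad
s=\frac{\sigma}{\sqrt R}.
\]
A \emph{run} draws $m$ examples, sets $M_{0,i}=1$ for all $i$, and makes $R$ passes. Pass $r$ draws $g_r\sim\mathcal N(0,I)$ and starts from $w_{r,1}=0$. Then, for $i=1,\dots,m$, it computes
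\begin{align*}
\hat y_{r,i}&=\hat y_{w_{r,i}}(x_i),\\
a_{r,i}&=\ell(y_i,\hat y_{r,i})\,\delta\phi(y_i,\hat y_{r,i}),\\
w_{r,i+1}&=w_{r,i}+M_{r-1,i}\,a_{r,i},\\
M_{r,i}&=M_{r-1,i}\exp\bigl(s\,g_r\cdot a_{r,i}-s^2\|a_{r,i}\|^2/2\bigr).
\end{align*}
The run returns $w_{r,i}$ for uniformly random $r\le R$ and $i\le m$. The last line is a form of stochastic localization (Eldan, 2013), applied here to the update vectors.

The rule has two useful properties. First, $w_{r,i}$ depends only on $g_1,\dots,g_{r-1}$ and on the examples before $i$. Example $i$ is therefore a fresh test point for it. Second, inference gives $w_{r,i}\cdot a_{r,i}\le0$, so the usual perceptron calculation yields
\begin{equation}\label{eq:perceptron}
\Bigl\|\sum_i M_{r-1,i}\,a_{r,i}\Bigr\|^2\le\sum_i M_{r-1,i}^2 .
\end{equation}

The idea is that \eqref{eq:perceptron} keeps the total weight nearly constant. Suppose that the vectors $g_r$ happen to lean toward a good $u$. Then a clean example tends to gain weight whenever it is decoded wrongly. This gain must come from the examples that are not clean, and they have little weight to give. Hence clean examples cannot be wrong for long.

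\section{Analysis}\label{sec:analysis}

We first prove one inequality about a run. We derive from it a proper learner, and then a list of decoders of which at least one is usually correct. Last, we learn to choose from that list.

Fix $u$ with $\|u\|\le1$, and let $\eta$ be the probability that an example is not clean for $u$. Put
\[
\tau=\gamma T,\qquad \lambda=T/\sigma,\qquad h_i=h_u(x_i,y_i),\qquad
c_i=\frac1R\sum_{r}\ell(y_i,\hat y_{r,i}).
\]
Let $\mathcal F_r$ be generated by all the examples and $g_1,\dots,g_r$. Note that $a_{r,i}$ is $\mathcal F_{r-1}$-measurable. We compare three laws of a run. Under each, the examples are i.i.d.\ from $\rho$, and $g_r$ given $\mathcal F_{r-1}$ is Gaussian with identity covariance. Its mean is
\[
0\ \text{ under }P,\qquad \frac{\lambda u}{\sqrt R}\ \text{ under }Q,\qquad
\frac{\lambda u}{\sqrt R}+s\,a_{r,i}\ \text{ under }Q_i .
\]
The algorithm runs under $P$. The other laws serve only the analysis.

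\begin{lemma}\label{lem:key}
$\displaystyle \frac1m\sum_{i=1}^m\E_{Q_i}\,e^{\tau(c_i-h_i)}\le1+\epsilon\tau.$
\end{lemma}
\begin{proof}
Let $\theta=T/R\le1$. The Gaussian moment generating function gives
\[
\E_Q[M_{r,i}\mid\mathcal F_{r-1}]=M_{r-1,i}\,e^{\theta u\cdot a_{r,i}},\qquad
\E_Q[M_{r,i}^2\mid\mathcal F_{r-1}]\le M_{r-1,i}^2\,e^{2\theta+s^2}.
\]
In particular, $\E_QM_{r,i}^2\le e^{2T+\sigma^2}$. Let $W_r=\frac1m\sum_i\E_QM_{r,i}$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and then \eqref{eq:perceptron}, we get
\begin{align*}
W_r&\le(1+\theta^2)W_{r-1}+\frac\theta m\,\E_Q\Bigl\|\sum_iM_{r-1,i}a_{r,i}\Bigr\|\\
&\le(1+\theta^2)W_{r-1}+\theta e^{T+\sigma^2/2}/\sqrt m .
\end{align*}
Since $W_0=1$, the choice of $R$ and $m$ gives
\[
W_R\le e^{T^2/R}\bigl(1+Te^{T+\sigma^2/2}/\sqrt m\bigr)\le e^{\epsilon\gamma/2}\le1+\epsilon\tau.
\]

The density of $Q_i$ with respect to $Q$ is
\[
D_i=\prod_r\exp\Bigl(s\bigl(g_r-\tfrac{\lambda u}{\sqrt R}\bigr)\cdot a_{r,i}-\tfrac{s^2}2\|a_{r,i}\|^2\Bigr)
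=M_{R,i}\,e^{-\theta\sum_ru\cdot a_{r,i}} .
\]
Thus $\E_QM_{R,i}=\E_{Q_i}e^{\theta\sum_ru\cdot a_{r,i}}$. By the definition of $h_u$, we have $u\cdot a_{r,i}\ge\gamma(\ell(y_i,\hat y_{r,i})-h_i)$. The exponent is therefore at least $\tau(c_i-h_i)$. Averaging over $i$ finishes the proof.
\end{proof}

\subsection{Returning a weight vector}

The proper learner competes with a truncated hinge loss, for any cost function. The parameter $T$ sets the level of truncation.

\begin{theorem}[Proper learning]\label{thm:proper}
For $T\ge1$ and $0<\sigma\le1$, there is a proper learner that runs in time $e^{O(T^2/\sigma^2)}\poly(1/\gamma,1/\epsilon)$ and has expected risk at most
\[
(1+\sigma)^2\inf_{\|u\|\le1}\E_\rho\min\Bigl\{h_u,\ 1+\frac1{\gamma T}\Bigr\}+\epsilon .
\]
In particular, for $5\le\alpha\le1/\gamma$ there is a proper $(\alpha,\epsilon)$-learner with time $e^{O(1/(\alpha\gamma)^2)}\poly(1/\gamma,1/\epsilon)$. There is also a proper $(1,\epsilon)$-learner with time $e^{O(1/(\epsilon^4\gamma^2))}$.
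\end{theorem}
\begin{proof}
Let $H=\E_\rho\min\{h_u,1+1/\tau\}$. For $c\in[0,1]$ we have
\[
e^{\tau(c-h)}\ge1+\tau c-\tau\min\{h,1+1/\tau\}.
\]
Indeed, this is $e^z\ge1+z$ when $h\le1+1/\tau$, and otherwise the right side is at most zero. Lemma~\ref{lem:key} now gives $\frac1m\sum_i\E_{Q_i}c_i\le H+\epsilon$.

Next we pass from $Q_i$ to $Q$. Squared Hellinger distance is at most relative entropy, and $\|a_{r,i}\|^2\le\ell(y_i,\hat y_{r,i})$. Therefore
\[
\E_Q\bigl(1-\sqrt{D_i}\bigr)^2\le\E_{Q_i}\ln D_i
=\frac{s^2}2\,\E_{Q_i}\sum_r\|a_{r,i}\|^2\le\sigma^2\,\E_{Q_i}c_i .
\]
Apply the triangle inequality in $L^2(Q)$ to $\sqrt{c_i}=\sqrt{c_iD_i}+\sqrt{c_i}(1-\sqrt{D_i})$. Since $c_i\le1$, it gives $\E_Qc_i\le(1+\sigma)^2\E_{Q_i}c_i$.

Under $Q$, example $i$ is independent of $w_{r,i}$. So the returned vector satisfies
\[
\E_QL(w)=\frac1m\sum_i\E_Qc_i\le\beta:=(1+\sigma)^2(H+\epsilon).
\]
We may assume $\beta<1$. By Markov's inequality, the event $E=\{L(w)\le\beta+\epsilon\}$ has $Q(E)\ge\epsilon/2$. Since $\E_P(dQ/dP)^2\le e^{\lambda^2}$, Cauchy--Schwarz gives $P(E)\ge\epsilon^2e^{-\lambda^2}/4$.

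Make $N=\lceil4e^{\lambda^2}\epsilon^{-2}\ln(1/\epsilon)\rceil$ independent runs. With probability at least $1-\epsilon$, one of them satisfies $E$. Return the candidate with the least cost on $O(\epsilon^{-2}\ln(N/\epsilon))$ new examples. By Hoeffding's inequality, its expected risk is at most $(1+\sigma)^2H+O(\epsilon)$. The algorithm does not depend on $u$, so rescaling $\epsilon$ proves the first claim.

For the other claims, use $H\le(1+1/\tau)\eta$. The choice $\sigma=1$, $T=20/(\alpha\gamma)$ gives ratio $4+\alpha/5\le\alpha$. The choice $\sigma=\epsilon$, $T=1/(\epsilon\gamma)$ gives risk $\eta+O(\epsilon)$, and we rescale $\epsilon$ again.
\end{proof}

\subsection{Returning a list}

The proof above paid $e^{\lambda^2}$ and kept $\sigma$ small. A list of decoders can also afford to pay $e^{O(\sigma^2)}$, because different examples may use different decoders. Only the product $\lambda\sigma=T$ matters in Lemma~\ref{lem:key}, so we now balance the two.

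\begin{lemma}\label{lem:list}
Make $N=\lceil e^{4T}\epsilon^{-2}\ln(1/\epsilon)\rceil$ independent runs with the 0-1 cost and $\sigma=\sqrt T$. Let $\Lambda(x)$ be the set of outputs of the $N$ returned decoders on $x$. Then, over the runs and a new example,
\[
\Pr[(x,y)\text{ is clean and }y\notin\Lambda(x)]\le\eta/\tau+2\epsilon .
\]
\end{lemma}
\begin{proof}
For a fixed example $z=(x,y)$, let $p(z)$ be the probability that one run returns a decoder that is correct on $z$. Define
\[
\tilde p(z)=\frac1{mR}\sum_{r,i}Q_i\bigl(\hat y_{r,i}=y_i\ \big|\ (x_i,y_i)=z\bigr).
\]
The same expression with $P$ in place of $Q_i$ equals $p(z)$.

The conditional mean of $g_r$ under $Q_i$ has norm at most $2\sqrt{T/R}$. Conditioning on one pass at a time shows that, given the examples, $dQ_i/dP$ has second moment at most $e^{4T}$. By Cauchy--Schwarz, $p(z)\ge e^{-4T}\tilde p(z)^2$. Consequently
\begin{equation}\label{eq:miss}
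(1-p(z))^N\le1-\tilde p(z)+\epsilon .
\end{equation}
This is trivial if $\tilde p(z)\le\epsilon$, and otherwise the left side is at most $\epsilon$.

Since $h_i=0$ on clean examples, $e^{\tau(c_i-h_i)}\ge\one\{\text{clean}\}(1+\tau c_i)$. Lemma~\ref{lem:key} gives
\[
1-\eta+\tau\,\E_\rho\bigl[\one\{\text{clean}\}(1-\tilde p(z))\bigr]\le1+\epsilon\tau .
\]
Combine this with \eqref{eq:miss}.
\end{proof}

\subsection{Choosing from the list}

Learning a list and then choosing from it is a strategy used by Brukhim et al.\ (2022). Our selection step is an instance of approachability (Blackwell, 1956).

Fix nonempty lists $\Lambda(x)$ of size at most $N$, and an integer $k\ge1$. For each $x$, let $\Psi(y_0,\dots,y_k)$ be a function on $\Lambda(x)^{k+1}$ with values in a common Hilbert space and norm at most $K$. We suppress its dependence on $x$. Call $\Psi$ \emph{balanced} if its mean is zero whenever its arguments are i.i.d. For a distribution $\pi$ on $\Lambda(x)$, let $\Psi(y,\pi)$ be the mean of $\Psi(y,y_1,\dots,y_k)$ over independent $y_j\sim\pi$.

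\begin{lemma}\label{lem:select}
Let $\Psi$ be balanced, $b\ge0$ and $\xi>0$. One can learn a random map from inputs $x$ to distributions $\pi$ on $\Lambda(x)$ such that
\[
\Bigl\|\E\bigl[\one\{y\in\Lambda(x)\}\,(1+b\pi(y))\,\Psi(y,\pi)\bigr]\Bigr\|\le\xi .
\]
The expectation is over the training, the map and a new example. The numbers of examples, arithmetic operations and inner products of values of $\Psi$ are polynomial in $N^k$, $K$, $b$ and $1/\xi$.
\end{lemma}
\begin{proof}
Let $A=(1+b)K$. Given $x$ and a vector $F$, we first find $\pi_1,\dots,\pi_J$ with
\begin{equation}\label{eq:approach}
\frac1J\sum_j z_j(y)\le1\ \text{ for all }y\in\Lambda(x),\qquad
z_j(y):=(1+b\pi_j(y))\langle F,\Psi(y,\pi_j)\rangle .
\end{equation}
Run exponential weights on $\Lambda(x)$ with gains $z_j$. If its distribution at step $j$ is $\omega_j$, take
\[
\pi_j(y)=\frac{\omega_j(y)}{c-b\,\omega_j(y)},
\]
where $c>b\max_y\omega_j(y)$ is the unique value that makes the sum one. Then $\omega_j(y)(1+b\pi_j(y))=c\,\pi_j(y)$. Since $\Psi$ is balanced, $\sum_y\omega_j(y)z_j(y)=0$.

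For gains in $[-G,G]$, exponential weights has average regret at most $G\sqrt{2\ln N/J}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $G=A\|F\|$, so $J=1+\lceil8G^2\ln N\rceil$ gives \eqref{eq:approach} with $1/2$ in place of $1$. The remaining slack lets us find $c$ by bisection to inverse-polynomial precision: at the root, $c\le1+b$ and all denominators are at least $1/N$.

Now set $F_0=0$ and process $n$ new examples. For example $i$, apply \eqref{eq:approach} to $x_i$ and $F_{i-1}$, and set
\[
F_i=F_{i-1}+\one\{y_i\in\Lambda(x_i)\}\,\frac1J\sum_j(1+b\pi_j(y_i))\Psi(y_i,\pi_j).
\]
Each step increases the squared norm by at most $2+A^2$. On a test input, choose $i\le n$ uniformly, apply \eqref{eq:approach} with $F_{i-1}$, and return a uniformly chosen $\pi_j$. Example $i$ is independent of $F_{i-1}$, so the expectation in the statement equals $\E F_n/n$. Its norm is at most $\xi$ for $n=\lceil(2+A^2)/\xi^2\rceil$. Each $F_i$ is stored as a combination of at most $nN^{k+1}$ values of $\Psi$.
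\end{proof}

We apply the lemma with the kernel of Shalev-Shwartz et al.\ (2011). For $\|a\|\le1$ let $\psi(a)=(2^{-j/2}a^{\otimes j})_{j\ge0}$, so that $\langle\psi(a),\psi(a')\rangle=1/(1-a\cdot a'/2)$. Suppose that $\chi(z)=\sum_j\chi_jz^j$ is entire, has real coefficients, and satisfies $|\chi|\le C$ on the complex disc $|z|\le2$. Cauchy's estimate gives $|\chi_j|\le C2^{-j}$. Hence $f_\chi=(2^{j/2}\chi_ju^{\otimes j})_{j\ge0}$ satisfies
\begin{equation}\label{eq:kernel}
\langle f_\chi,\psi(a)\rangle=\chi(u\cdot a),\qquad\|f_\chi\|^2\le2C^2 .
\end{equation}
We build $\chi$ from the odd entire function
\[
V(z)=\int_0^z\Bigl(\frac{\sin v}v\Bigr)^2dv,\qquad |V(z)|\le|z|e^{2|z|}.
\]
On the real line, $V$ increases to $\pi/2$. It satisfies $V(z)\ge2z/3$ on $[0,1]$, and $\pi/2-V(z)\le1/z$ for $z>0$.

\begin{theorem}[General learning]\label{thm:general}
For $5\le\alpha\le1/\gamma$ there is an $(\alpha,\epsilon)$-learner with time $e^{O(1/(\alpha\gamma))}\poly(1/\gamma,1/\epsilon)$. There is also a $(1,\epsilon)$-learner with time $e^{O(1/(\epsilon^4\gamma))}$.
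\end{theorem}
\begin{proof}
Both learners build the list of Lemma~\ref{lem:list}, apply Lemma~\ref{lem:select}, and predict $\hat y\sim\pi$. The runs take time $e^{O(T)}\poly(1/\gamma,1/\epsilon)$, and each later evaluation of $\Lambda(x)$ takes $N$ inferences. It suffices to bound $\Pr[\hat y\ne y]$, which is at least the risk.

\emph{Ratio $\alpha\ge5$.} Take $T=5/(\alpha\gamma)$, so that $\tau=5/\alpha\le1$. Use $k=1$, $b=0$ and the balanced function
\[
\Psi(y_0,y_1)=\psi(\delta\phi(y_0,y_1))-\psi(\delta\phi(y_1,y_0)).
\]
Let $\chi(z)=V(Tz)/(2V(\tau))$. By \eqref{eq:kernel}, $\|f_\chi\|\le3e^{4T}/\gamma$ and
\[
\langle f_\chi,\Psi(y,y')\rangle=V\bigl(Tu\cdot\delta\phi(y,y')\bigr)/V(\tau).
\]
This is at least $\one\{y'\ne y\}$ on clean examples, and at least $-3/\tau$ on all examples. Lemma~\ref{lem:select} with $\xi=\epsilon\gamma e^{-4T}/3$ gives
\[
\Pr[\text{clean},\ y\in\Lambda(x),\ \hat y\ne y]\le3\eta/\tau+\epsilon .
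\]
With Lemma~\ref{lem:list}, the total error is at most $(1+4/\tau)\eta+3\epsilon\le\alpha\eta+3\epsilon$.

\emph{Ratio one.} Take $T=1/(\epsilon\gamma)$, $k=b=\lceil1/\epsilon\rceil$ and $\zeta=(k+2)^{-3}$. Let
\[
\chi(z)=\frac12+\frac{V\bigl((z-\gamma/2)/(\zeta\gamma)\bigr)}{2V(\infty)} .
\]
On the real line $0\le\chi\le1$, with $\chi\le\zeta$ for $z\le0$ and $\chi\ge1-\zeta$ for $z\ge\gamma$.

Let $\tilde\psi(y,y')$ be $(1,0)$ if $y=y'$, and $(0,\psi(\delta\phi(y,y')))$ otherwise. For a tuple $(y_0,\dots,y_k)$, let $n_i$ be the number of its entries equal to $y_i$. Define
\[
\Phi_i=\frac1{n_i}\bigotimes_{j\ne i}\tilde\psi(y_i,y_j),\qquad
\Psi=(k+1)\Phi_0-\sum_{i=0}^k\Phi_i .
\]
For i.i.d.\ arguments the $\Phi_i$ have the same law, so $\Psi$ is balanced. Its norm is $e^{O(k)}$, and its inner products are computed from the kernel in time $\poly(k)$. The vector $f=(1,f_\chi)^{\otimes k}$ has norm $e^{O(k^4/\gamma)}$ by \eqref{eq:kernel}, and
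\[
\langle f,\Phi_i\rangle=\frac1{n_i}\prod_{j:\,y_j\ne y_i}\chi\bigl(u\cdot\delta\phi(y_i,y_j)\bigr)\ge0 .
\]
Sum this over $i$, grouping equal outputs. One output of highest $u$-score contributes at most $1$, and each other output contributes at most $\zeta$. The sum is thus at most $1+k\zeta$. If $(x,y_0)$ is clean, then also $\langle f,\Phi_0\rangle\ge1/n_0-k\zeta$.

Let $y_0=y$ and $p=\pi(y)$. Then $n_0-1$ is binomial with parameters $k$ and $p$, so $\E[(k+1)/n_0]=Z:=\sum_{j=0}^k(1-p)^j$. It follows that
\[
\langle f,\Psi(y,\pi)\rangle\ge\one\{\text{clean}\}\,Z-1-k(k+2)\zeta .
\]
Moreover $(1+kp)Z=Z+k-k(1-p)^{k+1}\ge k$. Therefore
\[
(1+kp)\langle f,\Psi(y,\pi)\rangle\ge k\,\one\{\text{clean}\}-kp-2 .
\]
Apply Lemma~\ref{lem:select} with $\xi=e^{-O(k^4/\gamma)}$ small enough that $\xi\|f\|\le1$. We obtain
\[
\Pr[\hat y=y]\ge\Pr[\text{clean},\ y\in\Lambda(x)]-3/k .
\]
By Lemma~\ref{lem:list}, the error is at most $\eta+6\epsilon$.

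Neither algorithm depends on $u$. Taking the infimum over $u$ and rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that both exponents are optimal for the 0-1 cost. The constructions hide a random set from the learner, as in oracle lower bounds for submodular problems (Svitkina and Fleischer, 2011).

Let $d$ be even, and call a subset of $[d]$ of size $d/2$ a \emph{half-set}. Write $\one_B$ for the indicator vector of $B$, and $w(B)=w\cdot\one_B$. Let $B_w$ be a fixed choice of the $d/2$ largest coordinates of $w$.

Draw a uniformly random $k$-subset $S\subseteq[d]$, and put $u=-\one_S/\sqrt k$. Call a half-set $B$ \emph{erased} if $|B\cap S|<k/4$, and define
\begin{equation}\label{eq:erase}
v_B=\begin{cases}\frac12\one_{[d]}&\text{if $B$ is erased},\\ \one_B&\text{otherwise}.\end{cases}
\end{equation}
By Hoeffding's inequality for sampling without replacement, each fixed half-set is erased with probability at most $e^{-k/8}$. For all $B$ and $w$,
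\begin{equation}\label{eq:gadget}
u\cdot v_B\le-\sqrt k/4,\qquad\|v_B\|\le\sqrt{d/2},\qquad w\cdot v_B\le w(B_w).
\end{equation}
The last inequality holds because $\frac12\one_{[d]}$ is the average of the vectors $\one_B$.

These vectors will define wrong outputs, which we call \emph{decoys}. Every decoy appears in two copies, so excluding one output never removes it. In Theorems~\ref{thm:lowproper} and~\ref{thm:lowgeneral}, each of $d$, $\ln|\Xc|$ and $\ln|\Yc|$ is $O(1/\gamma^2)$.

\subsection{Proper learners}

\begin{theorem}\label{thm:lowproper}
Let $100\gamma\le\eta\le1$. For every proper learner of complexity $q$, there is a problem with $\opt\le\eta$ on which its expected risk is at least
\[
\tfrac12-2q\exp\bigl(-\eta^2/(1152\gamma^2)\bigr).
\]
\end{theorem}
\begin{proof}
Take $k=\lfloor(\eta/(12\gamma))^2\rfloor$ and $d=2\lceil k/(2\eta)\rceil$, so that $k/\eta\le d\le3k/\eta$. The input $j$ is uniform on $[d]$, and its label is always $\star$. The decoys are the half-sets, and
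\[
\phi(j,\star)=\one_{\{j\}},\qquad\phi(j,B)=\tfrac2d\,v_B .
\]
Ties go to the first permitted copy of $B_w$ whenever it is a maximizer.

Let $j\notin S$. Under $u$, the label has score zero, while every decoy has score at most $-\sqrt k/(2d)$. Feature differences have norm at most $2$, so the margin is at least $\sqrt k/(4d)\ge\gamma$. Hence $\opt\le k/d\le\eta$.

Consider a simulator that answers every operation as if nothing were erased. By \eqref{eq:gadget}, its answer to $(j,w,y_0)$ is correct unless $B_w$ is erased or $y_0$ is an erased decoy. When the learner interacts with the simulator, its queries and its output $\hat w$ are independent of $S$. The real and simulated interactions agree until the first incorrect answer. Thus, with probability at least $1-(2q+1)e^{-k/8}$, they agree throughout and $B_{\hat w}$ is not erased.

In that event, $\hat w$ decodes $j$ correctly only if $\hat w_j$ exceeds the average of $\hat w$ over $B_{\hat w}$. This forces $j\in B_{\hat w}$, so $L(\hat w)\ge1/2$. Averaging over $S$ and substituting $k$ proves the claim.
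\end{proof}

\subsection{Arbitrary learners}

The last problem is trivial for an improper learner, which can always predict $\star$. We therefore also hide each label behind its own random set. An example will be clean when the two sets are disjoint, which recalls the product distribution for set disjointness of Babai et al.\ (1986).

Let $I_w$ be a fixed choice of the $k$ largest positive coordinates of $w$, or of all the positive coordinates if there are fewer. For $|J|\le k$ and $a\ge0$,
\begin{equation}\label{eq:hide}
|J\setminus B_w|\ge a\quad\Longrightarrow\quad w(J)\le w(I_w)+\frac{2a}d\,w(B_w).
\end{equation}
To see this, let $\mu=\min\{0,\min_{j\in B_w}w_j\}$. The positive coordinates in $J$ contribute at most $w(I_w)$. Each $j\notin B_w$ has $\min\{w_j,0\}\le\mu$, so the negative coordinates contribute at most $a\mu$. Finally, $\mu\le2w(B_w)/d$.

\begin{theorem}\label{thm:lowgeneral}
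Let $100\gamma\le\eta\le1$. For every learner of complexity $q$, there is a problem with $\opt\le\eta$ on which its expected risk is at least
\[
1-14q\exp\bigl(-\eta/(800\gamma)\bigr).
\]
\end{theorem}
\begin{proof}
Take $k=\lfloor\eta/(100\gamma)\rfloor$ and $d=2\lceil k^2/\eta\rceil$, so that $2k^2/\eta\le d\le4k^2/\eta$. The input is uniform on a set of size $d2^k$. The outputs are $2^k$ \emph{names}, together with the decoys $(I,B)$, where $|I|\le k$ and $B$ is a half-set.

Independently for each $x$, and independently of $S$, draw a uniform name $y(x)$ and a uniform $k$-set $J(x)$. The label of $x$ is $y(x)$. Set
\[
\phi(x,y(x))=\one_{J(x)},\qquad\phi(x,(I,B))=\one_I+\frac k{2d}\,v_B .
\]
All other names have the default features $\frac k{4d}\one_{[d]}$. Ties go to the first permitted copy of $(I_w,B_w)$ whenever it is a maximizer. By \eqref{eq:gadget}, if $B_w$ is not erased, only $y(x)$ can score higher than this decoy.

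Suppose that $J(x)\cap S=\emptyset$. Under $u$, the label has score zero and every other output has score at most $-k^{3/2}/(8d)$. Their feature differences have norm at most $3\sqrt k$, so the margin is at least $k/(24d)\ge\gamma$. Given $S$, the events $J(x)\cap S\ne\emptyset$ are independent and have probability at most $k^2/d$. By Chebyshev's inequality, $\opt\le2k^2/d\le\eta$ with probability at least $1-1/(k^22^k)\ge1/2$.

Draw all $q$ training inputs in advance, and give a simulator their values of $y(x)$ and $J(x)$. It treats every half-set as not erased. On all other inputs, it also treats every name as having default features. By \eqref{eq:hide} with $a=k/4$, its answer to $(x,w,y_0)$ is correct unless one of the following occurs:
\begin{enumerate}
\item $B_w$ is erased, or $y_0$ is a decoy with an erased half-set;
\item $x$ is not a training input, and $|J(x)\setminus B_w|<k/4$;
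\item $x$ is not a training input, and $y_0=y(x)$.
\end{enumerate}
Given the training inputs, the simulated interaction is independent of $S$ and of the pairs $(y(x),J(x))$ of all other inputs. Each operation therefore triggers one of these events with probability at most $3e^{-k/8}+2^{-k}$.

In the simulated interaction, the test input is a training input with probability at most $q2^{-k}$. Otherwise the prediction is correct with probability at most $2^{-k}$. So the real accuracy, averaged over problems, is at most $6qe^{-k/8}$. Conditioning on $\opt\le\eta$ at most doubles it. Substituting $k$ proves the claim.
\end{proof}

\begin{corollary}[Inference complexity]\label{cor:main}
Fix $\epsilon\in(0,1/8]$. There are constants $c,C>0$ such that, for all $1\le\alpha\le1/\gamma$ and $t=1/(\alpha\gamma)$, the least complexities of an $(\alpha,\epsilon)$-learner and of a proper $(\alpha,\epsilon)$-learner satisfy
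\[
c\,e^{ct}\le q_{\mathrm{general}}\le\gamma^{-C}e^{Ct},\qquad
c\,e^{ct^2}\le q_{\mathrm{proper}}\le\gamma^{-C}e^{Ct^2}.
\]
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:proper} and~\ref{thm:general}, using the ratio-one learners when $\alpha<5$. For the lower bounds take $\eta=1/(8\alpha)$, so that the learner must have risk at most $1/4$. Theorems~\ref{thm:lowproper} and~\ref{thm:lowgeneral} apply when $t\ge800$. Smaller $t$ is covered by $q\ge1$ and a small $c$.
\end{proof}

In particular, with a sufficiently large budget polynomial in $1/\gamma$, the best ratio is $\Theta(1/(\gamma\ln(1/\gamma)))$ as $\gamma\to0$. For proper learners it is $\Theta(1/(\gamma\sqrt{\ln(1/\gamma)}))$.

\subsection{Learners that see the model}

A learner might do better by inspecting the decoder. To exclude this we use RSA, as Kearns and Valiant (1994) did for other concept classes. The difficulty is that inference must be exact and efficient for every $w$, although its code may not contain the secrets. We arrange that any $w$ for which a secret matters also reveals that secret. Locking a secret under a set is in the spirit of the fuzzy vault of Juels and Sudan (2006).

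\begin{theorem}[Computational hardness]\label{thm:rsa}
Assume that no probabilistic polynomial-time algorithm inverts RSA with non-negligible probability, and fix $\nu\in(0,1)$. Then no learner guarantees expected risk at most $\gamma^{-(1-\nu)}\opt+1/4$ with polynomial-time training and prediction. This holds even if the learner is given programs that compute $\phi$ and every inference operation exactly in polynomial time, and its own time may be polynomial in theirs and in $1/\gamma$.
\end{theorem}
\begin{proof}
Let $(\mathsf N,\mathsf e)$ be an RSA public key of $n$ bits, and let $\mathsf p$ be the smaller prime factor of $\mathsf N$. Put $k=n(n+3)$, and let $d$ be the least power of two that is at least $(12k^3)^{1/\nu}$. Identify $[d]$ with $\mathbb Z_d$, and integers with $n$-bit strings.

\emph{An encoding by sets.} Draw a $d$-wise independent hash function from the nonempty strings of length at most $n$ to $[d]^{n+3}$. A random polynomial of degree less than $d$ over the field of size $d^{n+3}$ will do. Say that a string \emph{avoids} $B$ if no entry of its hash lies in $B$. The probability that some half-set is avoided by $d$ distinct strings is at most
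\[
2^d\cdot2^{(n+1)d}\cdot2^{-(n+3)d}=2^{-d}.
\]
Assume that this does not happen. For $z\in\{0,1\}^n$, let $C(z)$ be the set of all entries of the hashes of its $n$ prefixes, so that $1\le|C(z)|\le k$. Given any half-set $B$, we can list all $z$ with $C(z)\cap B=\emptyset$ in polynomial time. Extend prefixes one bit at a time, keeping those that avoid $B$; fewer than $d$ are ever kept.

\emph{The problem.} Let $S=C(\mathsf p)$. Now call $B$ erased if $B\cap S=\emptyset$, and define $v_B$ by \eqref{eq:erase}. The names are the elements of $\mathbb Z_{\mathsf N}$, and the decoys are the pairs $(I,B)$ as before. An example has a uniform label $y\in\mathbb Z_{\mathsf N}$ and input $x=(y^{\mathsf e}\bmod\mathsf N,\ j)$, where $j$ is uniform in $\mathbb Z_d$. Every input has a unique label. With $J=C(y)+j$, set
\[
\phi(x,y)=\one_J,\qquad\phi(x,(I,B))=\one_I+\tfrac2d\,v_B ,
\]
and give all other names the features $\frac1d\one_{[d]}$.

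Let $u=-\one_S/\sqrt{|S|}$. If $J\cap S=\emptyset$, the label has score zero and every other output has score at most $-1/(d\sqrt k)$. Their feature differences have norm at most $3\sqrt k$, so the example is clean at $\gamma=1/(3dk)$. The random shift gives $\opt\le k^2/d=3k^3\gamma$. Hence
\[
\gamma^{-(1-\nu)}\opt\le3k^3d^{-\nu}\le1/4 .
\]

\emph{Efficient features and inference.} The programs contain only the public key and the hash function. To test whether a name is the label, raise it to the power $\mathsf e$. To test whether $B$ is erased, list the $z$ with $C(z)\cap B=\emptyset$ and check whether one of them is the smaller prime factor of $\mathsf N$. This computes $\phi$.

For inference, first test whether $B_w$ is erased. If it is, the test has found $\mathsf p$, so we can compute $S$, $y$ and $J$. The best half-set that meets $S$ is found by trying each element of $S$ together with the $d/2-1$ largest other coordinates. Call it $B'$. A best permitted output is then among the label and the copies of $(I_w,B')$ and $(I_w,B_w)$.

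If $B_w$ is not erased, only the label can beat $(I_w,B_w)$. By \eqref{eq:hide} with $a=1$, this requires $J\subseteq B_w$. In that case $C(y)$ is disjoint from the half-set $([d]\setminus B_w)-j$, so listing finds $y$ and we compare the scores. If the list does not contain the label, we return a permitted copy of the decoy.

\emph{The reduction.} Labeled examples can be generated from the public key alone. Train the learner on them. Then present an RSA challenge, together with a uniform $j$, as the test input. The learner has risk at most $1/2$, so it returns the plaintext with probability at least $(1-2^{-d})/2$. Since $d$ and $1/\gamma$ are polynomial in $n$, this contradicts the assumption.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

Improving the worst-case ratio of the structured hinge loss by a factor $t$ costs $e^{\Theta(t^2)}$ inference operations if the result must be a linear decoder, and $e^{\Theta(t)}$ otherwise, up to polynomial factors. Plain inference attains both bounds, so cost-augmented inference does not improve the order of either exponent. Generating candidates with many decoders and learning to choose among them does improve it.

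Three limitations remain. First, our benchmarks are the margin error and the truncated hinge loss. They can be large for a decoder that confidently predicts a wrong output of small cost, and we do not determine the price of competing with the cost of such a decoder. Second, the lower bounds use specially constructed output spaces of exponential size. They leave room for better algorithms for particular models, such as chains or alignments, and they do not settle the binary case. Third, we have not optimized the dependence on $\epsilon$ at ratio one. We do not know whether time $\exp(\mathrm{polylog}(1/\epsilon)/\gamma)$ suffices.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item L.~Babai, P.~Frankl and J.~Simon (1986). Complexity classes in communication complexity theory. \emph{FOCS}.
\item A.~Birnbaum and S.~Shalev-Shwartz (2012). Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. \emph{NIPS}.
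\item D.~Blackwell (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J.\ Math.} 6.
\item N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran and A.~Yehudayoff (2022). A characterization of multiclass learnability. \emph{FOCS}.
\item N.~Cesa-Bianchi and G.~Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\item M.~Collins (2002). Discriminative training methods for hidden Markov models. \emph{EMNLP}.
\item A.~Daniely (2016). Complexity theoretic limitations on learning halfspaces. \emph{STOC}.
\item A.~Daniely, N.~Linial and S.~Shalev-Shwartz (2014). The complexity of learning halfspaces using generalized linear methods. \emph{COLT}.
\item I.~Diakonikolas, G.~Iakovidis and M.~Ma (2026). Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.
\item I.~Diakonikolas, D.~Kane and M.~Ma (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
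\item I.~Diakonikolas, D.~Kane and P.~Manurangsi (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}.
\item C.~Do, Q.~Le, C.~Teo, O.~Chapelle and A.~Smola (2008). Tighter bounds for structured estimation. \emph{NIPS}.
\item R.~Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{GAFA} 23.
\item A.~Juels and M.~Sudan (2006). A fuzzy vault scheme. \emph{Designs, Codes and Cryptography} 38.
\item D.~Karmon and J.~Keshet (2015). Risk minimization in structured prediction using orbit loss. arXiv:1512.02033.
\item M.~Kearns and L.~Valiant (1994). Cryptographic limitations on learning Boolean formulae and finite automata. \emph{JACM} 41.
\item J.~Keshet, D.~McAllester and T.~Hazan (2011). PAC-Bayesian approach for minimization of phoneme error rate. \emph{ICASSP}.
\item P.~Long and R.~Servedio (2011). Learning large-margin halfspaces with more malicious noise. \emph{NIPS}.
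\item D.~McAllester, T.~Hazan and J.~Keshet (2010). Direct loss minimization for structured prediction. \emph{NIPS}.
\item H.~Ramaswamy and S.~Agarwal (2016). Convex calibration dimension for multiclass loss matrices. \emph{JMLR} 17.
\item S.~Shalev-Shwartz, O.~Shamir and K.~Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J.\ Comput.} 40.
\item Z.~Svitkina and L.~Fleischer (2011). Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J.\ Comput.} 40.
\item I.~Tsochantaridis, T.~Joachims, T.~Hofmann and Y.~Altun (2005). Large margin methods for structured and interdependent output variables. \emph{JMLR} 6.
\end{list}

\end{document}
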